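\documentclass[a4paper,11pt]{article}
\usepackage[american]{babel}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\Om}{O_{\max}}

\begin{document}

\title{Tight Feasibility Intervals for Fixed-Priority Scheduling of\\ Periodic Tasks upon Multiprocessor Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the preemptive global scheduling of $n$ independent asynchronous periodic tasks, with arbitrary deadlines and task-level fixed priorities, upon $m$ unrelated processors. Cucu and Goossens bounded the instant from which a feasible schedule repeats. Measured in hyperperiods, their bounds grow linearly with $n$ in the worst case. We determine the true worst case for every fixed $m$ and large $n$. \textit{(i)}~If all execution rates are positive, as upon identical and uniform platforms, a feasible schedule repeats from $\Om+mP$, where $\Om$ is the largest offset and $P$ is the hyperperiod. The factor $m$ is optimal for all $n\ge 2m$. \textit{(ii)}~If rates may be zero, then for every fixed $m\ge2$ the longest transient phase after $\Om$ lasts
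\[
(1+o(1))\,\frac{(\log_2 n)^{m-1}}{(m-1)!\,\log_2 3}
\]
hyperperiods as $n\to\infty$. From these bounds we derive exact feasibility tests. We also show that, in the worst case, the first deadline miss occurs asymptotically as late as these tests allow.
\end{abstract}

\section{Introduction}\label{sec:intro}

A periodic real-time system runs forever, but its validation must end. The usual exact method is to simulate the scheduler until the schedule starts to repeat. When the tasks have offsets, the repeating part is preceded by a \emph{transient phase}, whose length governs the cost of the simulation. We ask how long this phase can be under global scheduling with \emph{task-level fixed priorities}, for instance under Rate Monotonic or Deadline Monotonic.

Task $\tau_i$ has offset $O_i$, execution requirement $C_i$, relative deadline $D_i$ and period $T_i$. We write $\Om$ for the largest offset, $P_i\equals\lcm\{T_1,\dots,T_i\}$, and $P\equals P_n$ for the hyperperiod. The platform has $m$ \emph{unrelated} processors: $\tau_i$ progresses at rate $s_{i,p}$ on processor $p$. The answer depends on the following distinction.

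\begin{description}
\item[Positive rates.] Every task can use every processor. This case contains the identical and the uniform platforms.
\item[General rates.] Some rates may be zero. This case also models dedicated processors and affinity masks.
\end{description}

\paragraph{Related research.}
Upon one processor and with constrained deadlines, a feasible schedule repeats from $\Om+P$ whatever the number of tasks. This is due to Leung and Merrill~\cite{LM} for EDF and to Leung and Whitehead~\cite{LW} for fixed priorities.

The work closest to ours is that of Cucu and Goossens~\cite{CG08,CG11}, who treat task-level fixed priorities upon unrelated processors. Number the tasks by decreasing priority. They show that a feasible schedule repeats from $S_n$ if the deadlines are constrained, and from $\widehat S_n$ if they are arbitrary. Here $S_1=\widehat S_1=O_1$, the instant $S_i$ is the first release of $\tau_i$ not before $S_{i-1}$, and $\widehat S_i$ is $P_i$ plus the first release of $\tau_i$ not before $\widehat S_{i-1}$. The first recurrence goes back to the uniprocessor analysis of Goossens and Devillers~\cite{GD}. Neither recurrence involves $m$, and both may spend a hyperperiod on each task. We always have $\widehat S_n\ge P_2+\dots+P_n$. If all periods equal $P>n$ and $O_i=n-i$, then
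\[
S_n=\Om+(n-1)(P-1),\qquad \widehat S_n=S_n+(n-1)P .
\]

Later research has mostly enlarged the class of schedulers, upon identical processors. Goossens and Meumeu Yomsi~\cite{GY} show that a simulation up to $\Om+(1+\sum_iC_i)P$ suffices for global EDF with constrained deadlines; see N\'elis et al.~\cite{NYG} for job-level fixed priorities. Goossens, Grolleau and Cucu-Grosjean~\cite{GGC} obtain the length $P\prod_i(1+\max\{0,O_i+D_i-T_i\})$ for all deterministic memoryless schedulers, and Lagha et al.~\cite{LBFR} refine this bound algorithmically. In these results the number of hyperperiods depends on the numerical task parameters. For task-level fixed priorities and $m\ge2$, we know of no earlier bound on that number which depends only on $n$ and $m$ and is sublinear in $n$.

\paragraph{This research.}
We keep the model of~\cite{CG08}, with arbitrary offsets and deadlines, and prove the following for feasible task-level fixed-priority schedules.
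\begin{itemize}
\item With positive rates, the schedule repeats from $\Om+mP$. Upon identical processors it already repeats from $\Om+UP$, where $U\le m$ is the total utilization (Theorem~\ref{th:pos}). Systems of $2m$ tasks with arbitrarily large $P$ come within $2m+1$ time units of these bounds (Theorem~\ref{th:poslow}).
\item With general rates and fixed $m\ge2$, the transient phase after $\Om$ lasts $O((\log n)^{m-1})$ hyperperiods (Theorem~\ref{th:gen}). The bound is explicit; for $m=2$ it is below $\log_3n+6$. Both its exponent and its leading constant are optimal, even for equal periods, implicit deadlines and rates in $\{0,1\}$ (Theorem~\ref{th:genlow}).
\end{itemize}
These are worst-case statements. For a particular system $S_n$ or $\widehat S_n$ may be smaller, for example if the deadlines are constrained and $\sum_iT_i<P$. One should then use the smaller bound.

Our starting point is the monotonicity of fixed-priority schedules~\cite{HL,CG08}, together with Loynes' construction of a least stationary backlog~\cite{Loynes}. We trace a late deviation from the periodic regime back through a chain of tasks of increasing priority. The new step is to wrap this chain around a circle of length $P$ and to count its turns. All turns must share the same $m$ processors, and this limits their number.

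\paragraph{Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:per} proves the upper and lower bounds on the transient phase. Section~\ref{sec:tests} turns them into exact tests, and Section~\ref{sec:concl} concludes.

\section{Definitions and assumptions}\label{sec:model}

A system $\tau$ consists of independent tasks $\tau_1,\dots,\tau_n$, listed by decreasing priority. Task $\tau_i$ releases a job of $C_i$ units at each instant $O_i+\ell T_i$, $\ell=0,1,\dots$, and the job is due $D_i$ time units later. The parameters are integers, with $O_i\ge0$ and $C_i,D_i,T_i\ge1$. Deadlines are \emph{implicit} if $D_i=T_i$ for all $i$, \emph{constrained} if $D_i\le T_i$ for all $i$, and \emph{arbitrary} if nothing is assumed. We put $U\equals\sum_iC_i/T_i$.

The rates $s_{i,p}$ are nonnegative integers. (Rational rates reduce to this case by a change in the unit of work.) The processors are \emph{identical} if all rates equal $1$. Processor $p$ is \emph{eligible} for $\tau_i$ if $s_{i,p}>0$, and each task has an eligible processor. Each task ranks its eligible processors once and for all by nonincreasing rate. It \emph{prefers} $p$ to $q$ if $p$ is ranked strictly before $q$.

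\emph{Slot} $t\in\mathbb Z$ is the time interval $[t,t+1)$. Let $e_i(t)$ be the work that $\tau_i$ releases at instant $t$. The \emph{backlog} $w_i(t)$ is the work of $\tau_i$ released strictly before $t$ and not executed by $t$, and $w\equals(w_1,\dots,w_n)$. The task is \emph{active} in slot $t$ if $w_i(t)+e_i(t)>0$.

\begin{Definition}[Schedule]\label{def:sched}
In each slot the active tasks are considered by decreasing priority. Each takes the processor it prefers most among the eligible ones still free, and waits if there is none. We put $\sigma_p(t)\equals i$ if $\tau_i$ takes $p$ in slot $t$, and $\sigma_p(t)\equals0$ if $p$ is idle. A task serves its jobs in release order. The system is \emph{feasible} if this schedule meets every deadline.
\end{Definition}

This is the work-conserving scheduler of~\cite{CG08}. Let $B_i(t)$ be the set of processors taken by $\tau_1,\dots,\tau_i$ in slot $t$. Let $r_i(t)$ be the largest rate of $\tau_i$ on a processor outside $B_{i-1}(t)$, or $0$ if there is no such processor. Then
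\begin{equation}\label{eq:rec}
w_i(t+1)=\max\{0,\;w_i(t)+e_i(t)-r_i(t)\}.
\end{equation}

As in~\cite{CG08}, slots are given to tasks rather than to jobs. Thus, if a job completes inside a slot, the rest of the slot serves the next pending job of that task, if any. We assume this throughout. The point is irrelevant when the rates are in $\{0,1\}$, and for feasible systems with constrained deadlines.

Our upper bounds also hold in continuous time, where a processor is reassigned as soon as its task runs out of work. Indeed, suppose that the assignments of $\tau_1,\dots,\tau_{i-1}$ change only at multiples of $1/Q$. At those instants the backlog of $\tau_i$ is a multiple of $1/Q$. Hence $\tau_i$ runs out of work only at multiples of $1/(QQ_i)$, where $Q_i$ is the product of its nonzero rates. After all task parameters are multiplied by $Q_1\cdots Q_n$, the continuous schedule is therefore that of Definition~\ref{def:sched}, and our bounds scale by the same factor.

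\begin{Definition}[Settling time]
The \emph{settling time} $S$ of a feasible system is the least integer $t\ge\Om$ such that $w(t)=w(t+P)$.
\end{Definition}

From $\Om$ on the releases have period $P$. Consequently $w$ and $\sigma$ have period $P$ from $S$ on.

\section{Periodicity of feasible schedules}\label{sec:per}

This section has four parts. The first shows that a long transient phase forces a long chain of tasks. The second treats positive rates. The third and the fourth give the upper and the lower bound for general rates.

\subsection{Preliminary results}

The first lemma is a version of the monotonicity properties in~\cite{CG08}. We prove it in the form we need.

\begin{Lemma}\label{lem:mono}
Let $e$ and $e'$ be nonnegative release functions, not necessarily periodic, that vanish before some instant. If $e_i(t)\le e'_i(t)$ for all $i,t$, then the corresponding schedules satisfy, for all $i,t$,
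\[
r_i(t)\ge r'_i(t),\qquad w_i(t)\le w'_i(t),\qquad B_i(t)\subseteq B'_i(t).
\]
\end{Lemma}

\begin{proof}
We use induction on $i$, starting from $B_0=B'_0=\emptyset$. The inclusion $B_{i-1}\subseteq B'_{i-1}$ gives $r_i\ge r'_i$, and then~\eqref{eq:rec} gives $w_i\le w'_i$. Suppose that $\tau_i$ takes $p$ in slot $t$ of the first schedule. Then it is active in the second schedule too, where it chooses from a subset of the same processors. So either $p\in B'_{i-1}(t)$, or $\tau_i$ takes $p$ again. In both cases $p\in B'_i(t)$.
\end{proof}

Since $e_i(t)\le e_i(t+P)$, the lemma yields
\begin{equation}\label{eq:shift}
r_i(t)\ge r_i(t+P),\qquad w_i(t)\le w_i(t+P),\qquad B_i(t)\subseteq B_i(t+P).
\end{equation}
Let $\tau$ be feasible. Its backlogs are integers bounded by $C_i\lceil D_i/T_i\rceil$. For each $t\in\mathbb Z$, the vectors $w(t+\ell P)$ and $e(t+\ell P)$ are therefore constant for large $\ell$. In particular $S$ is finite. These vectors determine the assignment in their slot, so $\sigma$, $r$ and $B$ also become constant along $t+\ell P$.

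We denote the limits by $w^*(t),e^*(t),\sigma^*(t),r^*(t),B^*(t)$, and call $\sigma^*$ the \emph{steady schedule}. It is defined on all of $\mathbb Z$, has period $P$, and obeys the assignment rule of Definition~\ref{def:sched} and equation~\eqref{eq:rec}. Moreover
\[
e\le e^*,\qquad r\ge r^*,\qquad w\le w^*,\qquad B_i\subseteq B_i^*,\qquad e(t)=e^*(t)\ \text{ for }t\ge\Om .
\]
The next proof uses the minimality argument of Loynes~\cite{Loynes}.

\begin{Lemma}\label{lem:zero}
In a feasible system, each $w_i^*$ vanishes at least once among any $P$ consecutive instants.
\end{Lemma}

\begin{proof}
Otherwise $\delta\equals\min_tw_i^*(t)$ is positive, by periodicity. Then $w_i^*(t+1)=w_i^*(t)+e_i^*(t)-r_i^*(t)$ for all $t$. Hence the nonnegative function $w_i^*-\delta$ also satisfies~\eqref{eq:rec} with $e_i^*$ and $r_i^*$. We have $w_i(0)=0$, $e_i\le e_i^*$ and $r_i\ge r_i^*$, so by induction $w_i(t)\le w_i^*(t)-\delta$ for all $t\ge0$. This contradicts the definition of $w_i^*$ as a limit.
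\end{proof}

A \emph{cell} is a pair $(p,t)$ of a processor and a slot. Task $\tau_i$ \emph{owns} the cell if $\sigma_p^*(t)=i$.

\begin{Lemma}[Chain]\label{lem:chain}
Let $\tau$ be feasible with $S>\Om$. There are indices $i_1<\dots<i_k$, processors $p_1,\dots,p_k$ and slots $t_0\le t_1\le\dots\le t_k$, with $t_0<\Om$ and $t_k\ge S-1$, such that for $1\le j\le k$:
\begin{enumerate}
\item[(a)] $\tau_{i_j}$ owns $(p_j,t_j)$;
\item[(b)] $t_j-t_{j-1}<P$, and $\tau_{i_j}$ is active in $\sigma^*$ in all the slots $t_{j-1},\dots,t_j$;
\item[(c)] if $j\ge2$, then $p_{j-1}$ is eligible for $\tau_{i_j}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Call a cell $(p,t)$ owned by $\tau_i$ \emph{unsettled} if $\sigma_p(t)\ne i$ or $w_i(t)<w_i^*(t)$.

We first find a late unsettled cell. If $w(S-1)=w^*(S-1)$, then $w=w^*$ from $S-1\ge\Om$ on, which contradicts the minimality of $S$. So $w_i(S-1)<w_i^*(S-1)$ for some $i$. Let $t\ge S-1$ be the first slot in which $\tau_i$ runs in $\sigma^*$; it exists by Lemma~\ref{lem:zero}. Until then $w_i^*-w_i$ cannot decrease. The cell that $\tau_i$ owns in slot $t$ is thus unsettled.

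We build the chain backwards from that cell. Let $(p,t)$ be unsettled, with owner $\tau_i$, and let $b\le t$ be the last instant with $w_i^*(b)=0$. Then $t-b<P$ by Lemma~\ref{lem:zero}, and $\tau_i$ is active in $\sigma^*$ in the slots $b,\dots,t$. If $b<\Om$, we stop and put $t_0\equals b$.

Suppose that $b\ge\Om$. Then $w_i(b)=w_i^*(b)=0$, and the releases agree from $b$ on. Since $(p,t)$ is unsettled, the assignments of $\tau_i$ in $\sigma$ and $\sigma^*$ differ in one of the slots $b,\dots,t$. Let $u$ be the first such slot. Then $w_i(u)=w_i^*(u)$, so $\tau_i$ is active in slot $u$ of both schedules. As $B_{i-1}(u)\subseteq B_{i-1}^*(u)$, the assignments can differ only if, in $\sigma$, the task takes a processor $q\in B^*_{i-1}(u)$. This processor is eligible for $\tau_i$. The cell $(q,u)$ has an owner of index less than $i$, and it is unsettled because $\sigma_q(u)=i$. We make it the predecessor of $(p,t)$ and repeat. The index decreases at each step, so the construction stops.
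\end{proof}

\subsection{Platforms with positive rates}

\begin{Theorem}\label{th:pos}
Let $\tau$ be a feasible asynchronous arbitrary deadline system, scheduled with task-level fixed priorities upon $m$ unrelated processors. If all rates are positive, then
\[
S\le\Om+mP .
\]
If the processors are identical, then $S\le\Om+UP$.
\end{Theorem}

\begin{proof}
We may assume that $S>\Om$. Take the chain of Lemma~\ref{lem:chain}. The number of slots in $[t_0,t_k]$ is $L\equals t_k-t_0+1>S-\Om$.

For a slot $t$, let $\nu(t)$ count the slots of $[t_0,t_k]$ congruent to $t$ modulo $P$. Each of them lies in some interval $[t_{j-1},t_j]$, and by~(b) no such interval contains two of them. By~(b) and periodicity, at least $\nu(t)$ distinct tasks of the chain are active in slot $t$ of $\sigma^*$.

If $L>mP$, then $\nu(t_k)\ge m+1$. So at least $m$ tasks of higher priority than $\tau_{i_k}$ are active in slot $t_k$ of $\sigma^*$. All rates being positive, no processor is left for $\tau_{i_k}$, contrary to~(a). Hence $L\le mP$.

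It follows that $\nu(t)\le m$ for all $t$, and so at least $\nu(t)$ processors are busy in slot $t$ of $\sigma^*$. One period of $\sigma^*$ thus contains at least $\sum_{t=0}^{P-1}\nu(t)=L$ busy cells. Upon identical processors each busy cell executes exactly one unit. Since $w^*$ is periodic, one period executes exactly $UP$ units. Hence $L\le UP$.
\end{proof}

For $m=1$ the first bound is the classical $\Om+P$. We now show that each further processor can cost one more hyperperiod.

\begin{Theorem}\label{th:poslow}
For every $m\ge1$ and every positive multiple $P$ of $m+1$, there is a feasible implicit deadline system of $2m$ tasks upon $m$ identical processors, with hyperperiod $P$ and $U=m$, such that
\[
S>\Om+mP-(2m+1).
\]
\end{Theorem}

\begin{proof}
The tasks are, by decreasing priority, $\beta_1,\dots,\beta_m,\gamma_1,\dots,\gamma_m$. For $j<m$, task $\beta_j$ has offset $j$, requirement $m-j+1$ and period $P$. Task $\beta_m$ has offset $2m+1$, requirement $1$ and period $m+1$. These $m$ tasks never wait.

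Let $z(t)$ be the number of $\beta$-tasks that would run in slot $t\ge0$ if $\beta_m$ also released a job at instant $m$. The function $z$ has period $P$, and $z(t)=t$ for $0\le t\le m$. The actual number of running $\beta$-tasks is $z(t)$, except in slot $m$, where it is $m-1$.

Task $\gamma_j$ has offset $m+1-j$ and period $P$. Call slot $t$ \emph{safe} for $\gamma_j$ if $z(t)\le m-j$, and let the requirement of $\gamma_j$ be the number of its safe slots in $[0,P)$. In a safe slot at most $m-1$ tasks of higher priority are active. Hence all deadlines are met. Slot $t$ is safe for exactly $m-z(t)$ of the $\gamma$-tasks, so $U=m$. Also $\Om=2m+1$.

Put $u_j\equals m+(j-1)(P-1)$ for $1\le j\le m+1$, so that $z(u_j)=m+1-j$. We claim that at most $m-1$ of the tasks $\beta_1,\dots,\beta_m,\gamma_1,\dots,\gamma_{j-1}$ are active in slot $u_j$. This holds for $j=1$, since $u_1=m$.

Assume the claim for some $j\le m$. Task $\gamma_j$ releases a job at $u_j$. This job runs in slot $u_j$, although that slot is not safe for it. It therefore completes before the last safe slot of its window, which is $u_j+P-1=u_{j+1}$. In slot $u_{j+1}$, at most $(m-j)+(j-1)=m-1$ of the tasks up to $\gamma_j$ are thus active. This proves the claim.

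In particular a processor is idle in slot $u_{m+1}=mP$. Since $U=m$ and $w$ has period $P$ from $S$ on, no processor is idle from $S$ on. So $S>mP$.
\end{proof}

\subsection{Platforms with general rates: the upper bound}

When some rates are zero, a task can wait while a processor is idle, and the count in Theorem~\ref{th:pos} fails. We replace it by an argument that records which processors the chain uses.

\begin{Definition}[Trail]
A \emph{trail} is a sequence of cells $(c_1,x_1),\dots,(c_N,x_N)$, called its \emph{points}, such that:
\begin{enumerate}
\item[(T1)] $0\le x_{a+1}-x_a<P$ for all $a<N$;
\item[(T2)] if $(c,x)$ is a point and $\ell\ge1$, then $(c,x+\ell P)$ is not a point;
\item[(T3)] if $x_a<x<x_{a+1}$, $\ell\ge1$ and $(c,x+\ell P)$ is a point, then $c\notin\{c_a,c_{a+1}\}$.
\end{enumerate}
\end{Definition}

Informally, a step of the trail uses up both of its processors on the slots it passes over, for all later turns.

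\begin{Lemma}\label{lem:trail}
For every chain as in Lemma~\ref{lem:chain} there is a trail with at most $2mn$ points, $x_1=t_1$ and $x_N=t_k$.
\end{Lemma}

\begin{proof}
Fix $j\ge2$. List the cell $(p_{j-1},t_{j-1})$, then in time order the cells owned by $\tau_{i_j}$ in slots strictly between $t_{j-1}$ and $t_j$, and finally $(p_j,t_j)$. All the listed processors are eligible for $\tau_{i_j}$. The list has the following property.
\begin{quote}
$(*)$ In a slot strictly between consecutive entries $(c,x)$ and $(c',x')$, task $\tau_{i_j}$ owns no processor that it prefers to $c$, and none that it prefers to $c'$.
\end{quote}
As long as possible, delete an interior entry whose processor is preferred by $\tau_{i_j}$ to that of neither neighbor. Each deletion preserves $(*)$. At the end, every interior entry is preferred to one of its neighbors. So once an entry fails to improve on its predecessor, the entries from that one on become strictly worse. The list is thus a strictly improving run followed by a strictly worsening run, and it has at most $2m$ entries.

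Join the lists for $j=2,\dots,k$ at their common ends. (If $k=1$, take the single point $(p_1,t_1)$.) The result has at most $2mn$ points. Each point is owned by a task of the chain, and those owned by $\tau_{i_j}$ lie in $[t_{j-1},t_j]$. Conditions (T1) and (T2) now follow from~(b) and the periodicity of $\sigma^*$.

For (T3), let points $a$ and $a+1$ be consecutive in list $j$. Let $x_a<x<x_{a+1}$ and $c\in\{c_a,c_{a+1}\}$. In slot $x$ of $\sigma^*$, task $\tau_{i_j}$ is active, may use $c$, and by $(*)$ takes nothing it prefers to $c$. So $(c,x)$ has an owner of index at most $i_j$, and the same holds for $(c,x+\ell P)$. All points with such an owner lie in slots up to $t_j$. Since $x+\ell P>t_{j-1}+P>t_j$, the cell $(c,x+\ell P)$ is not a point.
\end{proof}

Fix a trail. For $\lambda\ge0$ and $0\le y<P$, we say that slot $x_1+\lambda P+y$ belongs to \emph{lap} $\lambda$ and has \emph{phase} $y$. A lap \emph{visits} a set of phases if it contains a point whose phase is in that set.

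\begin{Definition}[Bundle]
A \emph{bundle} $(\mathcal L,I)$ is an interval $I\subseteq\{0,\dots,P-1\}$ together with a set $\mathcal L$ of laps that all visit $I$. Its \emph{marks} are the points that lie in a lap of $\mathcal L$ and have their phase in $I$. The bundle \emph{uses} the processors and the phases of its marks.
\end{Definition}

\begin{Lemma}\label{lem:cross}
Let $\Pi$ be the set of processors used by a bundle $(\mathcal L,I)$. Let $\lambda\in\mathcal L$, and let $J\subseteq I$ be an interval. If every processor of $\Pi$ has a mark with phase in $J$ in a lap later than $\lambda$, then $\lambda$ visits $J$.
\end{Lemma}

\begin{proof}
Suppose not. The trail starts no later than the first slot of lap $\lambda$, and it reaches a later lap. So for some $a$, all slots of lap $\lambda$ with phase in $J$ lie strictly between $x_a$ and $x_{a+1}$. Lap $\lambda$ has a mark before or after these slots. Since $I$ is an interval, point $a$ or point $a+1$, respectively, is then a mark. Its processor belongs to $\Pi$, so it has a mark with phase in $J$ in a later lap. This contradicts (T3).
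\end{proof}

Put $\alpha\equals\log_32$ and, for $s\ge2$ and $d\ge0$,
\[
G(s,d)\equals\alpha\binom d{s-1}+\sum_{j=0}^{s-2}(s+1-j)\binom dj .
\]
Then $G(s,0)=s+1$ and $G(2,d)=\alpha d+3$. Pascal's rule gives
\begin{equation}\label{eq:pascal}
G(s,d)=G(s,d-1)+G(s-1,d-1)\qquad(s\ge3,\ d\ge1),
\end{equation}
the recurrence familiar from the Sauer--Shelah lemma.

\begin{Lemma}\label{lem:count}
Let $s\ge2$ and $d\ge0$. A bundle that uses at most $s$ processors and at most $2^d$ phases has at most $G(s,d)$ laps.
\end{Lemma}

\begin{proof}
Let $(\mathcal L,I)$ be a bundle with $\mathcal L\ne\emptyset$, and let $\Pi$ be its set of processors. Let $\mathcal L'$ be $\mathcal L$ without its earliest lap. We first observe:
\begin{quote}
$(**)$ There is no phase at which the laps of $\mathcal L'$ have marks on all the processors of $\Pi$.
\end{quote}
Indeed, by Lemma~\ref{lem:cross} the earliest lap would visit such a phase, and this contradicts (T2). In particular, a bundle that uses one processor has only one lap.

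\emph{The case $s=2$.} We may assume that $|\Pi|=2$ and $|\mathcal L|\ge3$. By $(**)$ and (T2), each phase marked by $\mathcal L'$ is marked by only one of its laps, and on only one processor. For $2\le v\le|\mathcal L'|$, let $W_v$ be the word formed by the processors of the marks of the $v$ latest laps, in order of phase. A \emph{change} is a pair of adjacent distinct letters. The word $W_2$ has a change, since otherwise two laps would form a bundle with one processor.

Let $v<|\mathcal L'|$, and let $\lambda$ be the lap added in $W_{v+1}$. Consider a change of $W_v$, from $p$ at phase $y$ to $q$ at phase $y'>y$. By Lemma~\ref{lem:cross}, lap $\lambda$ visits $[y,y']$. It visits neither $y$ nor $y'$. The step that leads to its first point in $[y,y']$ passes over phase $y$ of lap $\lambda$, so by (T3) that point is on $q$. Likewise the step that leaves its last point there passes over phase $y'$, so that point is on $p$. The change $pq$ is thus replaced by a word that contains $p,q,p,q$ in this order.

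Hence $W_{v+1}$ has at least three times as many changes as $W_v$. For $v=|\mathcal L'|$ we obtain $3^{|\mathcal L|-3}\le2^d$, that is, $|\mathcal L|\le G(2,d)$.

\emph{The case $d=0$.} By (T2), distinct laps use distinct processors at the only phase. So $|\mathcal L|\le s$.

\emph{The case $s\ge3$, $d\ge1$.} We use induction on $d$. Split $I$ into intervals $I_1$ and $I_2$, each containing at most $2^{d-1}$ of the used phases. Let $\mathcal L_1$ be the set of laps of $\mathcal L$ that do not visit $I_2$, and $\mathcal L_2$ the set of those that do not visit $I_1$. These sets are disjoint.

The bundles $(\mathcal L_1,I_1)$ and $(\mathcal L_2,I_2)$ cannot both use all of $\Pi$. Suppose they did, and suppose by symmetry that the earliest lap of $\mathcal L_1\cup\mathcal L_2$ is in $\mathcal L_1$. All laps of $\mathcal L_2$ are later, so by Lemma~\ref{lem:cross} that lap visits $I_2$, a contradiction.

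We may therefore assume that $(\mathcal L_2,I_2)$ uses at most $s-1$ processors. Then $|\mathcal L_2|\le G(s-1,d-1)$. The pair $(\mathcal L\setminus\mathcal L_2,I_1)$ is also a bundle, and it has at most $G(s,d-1)$ laps. We conclude by~\eqref{eq:pascal}.
\end{proof}

\begin{Theorem}\label{th:gen}
Let $\tau$ be a feasible asynchronous arbitrary deadline system of $n$ tasks, scheduled with task-level fixed priorities upon $m\ge2$ unrelated processors. Then $S\le\Om+K(n,m)P$, where
\[
K(n,m)\equals\min\bigl\{n,\ 1+\bigl\lfloor G\bigl(m,\lceil\log_2(2mn)\rceil\bigr)\bigr\rfloor\bigr\}.
\]
For fixed $m$ and $n\to\infty$,
\[
K(n,m)=\frac{(\log_2n)^{m-1}}{(m-1)!\,\log_23}+O\bigl((\log n)^{m-2}\bigr).
\]
\end{Theorem}

\begin{proof}
Assume that $S>\Om$ and take the chain of Lemma~\ref{lem:chain}. Since $k\le n$, we have $S\le t_k+1\le\Om+nP$.

Now take the trail of Lemma~\ref{lem:trail}, and let its last point be in lap $H-1$. By (T1), each of the laps $0,\dots,H-1$ contains a point. Together with the interval of all phases, these laps form a bundle that uses at most $m$ processors and at most $2mn$ phases. Lemma~\ref{lem:count} gives $H\le G(m,\lceil\log_2(2mn)\rceil)$. Finally,
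\[
S\le t_k+1\le t_1+HP\le\Om+(H+1)P .
\]
The asymptotic formula follows from the definition of $G$, since $\alpha=1/\log_23$.
\end{proof}

\subsection{Platforms with general rates: the lower bound}

We first construct words that encode trails with many laps and few points. We then realize these trails by task systems.

\begin{Definition}[Layout]
Let $p\ne q$ be processors. A \emph{$(p,q)$-layout of height $H$} is a word of processors in which each letter is given a \emph{level} in $\{1,\dots,H\}$, such that for every level $v$:
\begin{enumerate}
\item[(L1)] level $v$ is nonempty, its first letter is $p$, its last letter is $q$, and all letters of lower levels lie between these two;
\item[(L2)] a letter of a lower level that lies between two consecutive letters of level $v$ differs from both.
\end{enumerate}
\end{Definition}

Define $h(2,d)\equals1+\lfloor\alpha d\rfloor$, $h(s,0)\equals1$, and $h(s,d)\equals h(s-1,d)+h(s,d-1)$ for $s\ge3$, $d\ge1$. Induction gives
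\begin{equation}\label{eq:h}
\alpha\binom{d+s-2}{s-1}\le h(s,d)\le(d+1)^{s-1}.
\end{equation}
The step uses Pascal's rule on the left, and $(d+1)^{s-2}+d^{s-1}\le(d+1)^{s-1}$ on the right.

\begin{Lemma}\label{lem:layout}
Let $\Pi$ be a set of $s\ge2$ processors, let $p,q\in\Pi$ be distinct, and let $d\ge0$. There is a $(p,q)$-layout over $\Pi$ of height $h(s,d)$ with at most $2^{d+1}$ letters on each level.
\end{Lemma}

\begin{proof}
The word $pq$ is a layout of height $1$. This settles the case $d=0$.

Let $s=2$. Let $X$ be a $(p,q)$-layout, and let $\overline X$ be the $(q,p)$-layout obtained by exchanging the two processors. Form the word
\[
X\;p\;\overline X\;q\;X,
\]
where the two single letters have level $1$ and the levels in the three blocks are raised by one. Condition (L1) is clear, and (L2) holds inside each block. When a level passes from the first block to the second, it goes from $q$ to $q$, and by (L1) for the blocks the only lower letter in between is the single $p$. From the second block to the third it goes from $p$ to $p$ over the single $q$. So the word is a layout. Iterating from $pq$, we obtain layouts of every height with $2\cdot3^{v-1}$ letters on level $v$. This number is at most $2^{d+1}$ for $v\le h(2,d)$.

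Let $s\ge3$ and $d\ge1$, and choose $c\in\Pi\setminus\{p,q\}$. By induction, take a $(p,q)$-layout $W$ over $\Pi\setminus\{c\}$ for the parameters $(s-1,d)$. Take also a $(p,c)$-layout $X$ and a $(c,q)$-layout $Y$ over $\Pi$ for the parameters $(s,d-1)$. Form the word
\[
X\;W\;Y,
\]
with the levels of $X$ and $Y$ raised by the height of $W$. Again (L1) is clear. When a level passes from $X$ to $Y$, it goes from $c$ to $c$. The lower letters in between are those of $W$, and none of them is $c$. So (L2) holds. The height is $h(s,d)$, and every level has at most $2^{d+1}$ letters.
\end{proof}

\begin{Lemma}\label{lem:real}
Suppose that there is a layout of height $H$ and length $N$ over $m$ processors. Then there is a feasible system of $mN$ tasks upon these processors, with $C_i=1$, $D_i=T_i=P=N$ and rates in $\{0,1\}$, such that $S>\Om+(H-2)P$. Moreover, one further task of this kind can be added so that $\Om$ is unchanged and a deadline is missed, but not before $\Om+HP$.
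\end{Lemma}

\begin{proof}
Put $P\equals N$ and number the positions of the word from $0$ to $P-1$. To a letter $c$ at position $y$ and level $v$ associate the cell $(c,(H-v+1)P+y)$. List these cells in time order as $(c_1,x_1),\dots,(c_N,x_N)$. Every residue modulo $P$ occurs exactly once among the $x_a$. By (L1) we have $x_1=P$, and clearly $x_N\ge HP$.

This sequence is a trail. Condition (T2) is immediate. For a step within one level, (T1) is clear and (T3) is (L2). Consider the step from the last letter of level $v$ to the first letter of level $v-1$. By (L1) the latter lies to the left of the former, which gives (T1). Also by (L1), no letter of level below $v$ lies to the right of the former, and no letter of level below $v-1$ lies to the left of the latter. This gives (T3).

We now define the tasks. All have requirement $1$, period and deadline $P$, and rate $1$ on their eligible processors.
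\begin{itemize}
\item For each $a$ and each processor $c\ne c_a$ there is a \emph{blocker}, with offset $x_a\bmod P$, for which only $c$ is eligible. The blockers have the highest priorities. In a slot congruent to $x_a$ they leave exactly the processor $c_a$ free.
\item The other tasks are $\rho_1,\dots,\rho_N$, by decreasing priority. Task $\rho_1$ has offset $x_1$ and may use only $c_1$. For $a\ge2$, task $\rho_a$ has offset $x_{a-1}\bmod P$ and may use only $c_{a-1}$ and $c_a$.
\end{itemize}
There are $mN$ tasks, and $\Om=P$. Task $\rho_1$ runs in the slots $x_1+\ell P$, $\ell\ge0$. We claim that, for $a\ge2$, the job of $\rho_a$ released at $x_{a-1}+\ell P\ge0$ runs in slot
\[
x_{a-1}+\ell P\quad\text{if }\ell<0,\qquad\qquad x_a+\ell P\quad\text{if }\ell\ge0 .
\]
We use induction on $a$ and, for each $a$, on $\ell$. By (T1) and the inductive hypothesis, the earlier jobs of $\rho_a$ are complete when this job is released.

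Among $\rho_1,\dots,\rho_{a-1}$, only $\rho_{a-1}$ uses slots congruent to $x_{a-1}$, and it uses exactly those from $x_{a-1}$ on. So the job runs at once if $\ell<0$, and it must wait if $\ell\ge0$. In the second case consider a slot $x+\ell P$ with $x_{a-1}<x<x_a$. Let $b$ be the index with $x_b\equiv x\pmod P$, and note that $x_b\neq x$.
\begin{itemize}
\item If $x_b>x$, then by (T3) the free processor $c_b$ is not eligible for $\rho_a$.
\item If $x_b<x$, then $b<a$, and $\rho_b$ takes $c_b$ in slot $x+\ell P$.
\end{itemize}
The job therefore waits until slot $x_a+\ell P$. None of $\rho_1,\dots,\rho_{a-1}$ uses that slot, so the job runs there. This proves the claim.

By (T1) all deadlines are met. Processor $c_N$ is idle in the slots congruent to $x_N$ that precede $x_N$, whereas no processor is idle from $x_N$ on. Hence $S>x_N-P\ge\Om+(H-2)P$.

Finally, add a task of lowest priority with offset $x_N\bmod P$, for which only $c_N$ is eligible. Its jobs released before $x_N$ run at once, and its job released at $x_N$ never runs. The first missed deadline is $x_N+P\ge\Om+HP$.
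\end{proof}

\begin{Theorem}\label{th:genlow}
Let $\Lambda(n,m)$ be the supremum of $(S-\Om)/P$ over the feasible systems of at most $n$ tasks, scheduled with task-level fixed priorities upon $m$ unrelated processors. For every fixed $m\ge2$, as $n\to\infty$,
\[
\Lambda(n,m)=(1+o(1))\,\frac{(\log_2n)^{m-1}}{(m-1)!\,\log_23}.
\]
The same formula holds if the systems are restricted to unit requirements, equal periods, implicit deadlines and rates in $\{0,1\}$.
\end{Theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:gen}. For the lower bound, let $d$ be the largest integer with $m\,2^{d+1}(d+1)^{m-1}<n$. Then $d=\log_2n-O(\log\log n)$. By Lemma~\ref{lem:layout} and~\eqref{eq:h}, there is a layout over $m$ processors whose length $N$ satisfies $mN<n$ and whose height is at least $\alpha d^{m-1}/(m-1)!$. We apply Lemma~\ref{lem:real} to it.
\end{proof}

\section{Exact feasibility tests}\label{sec:tests}

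We no longer assume that the system is feasible. Put
\[
E\equals\begin{cases}\Om+mP&\text{if all rates are positive,}\\ \Om+K(n,m)P&\text{otherwise.}\end{cases}
\]

The tests below simulate jobs of exactly $C_i$ units. They remain valid when $C_i$ is only an upper bound, because the scheduler is predictable~\cite{HL,CG08}. In our setting this follows from Lemma~\ref{lem:mono}: a job of $\tau_i$ is complete at an instant $t$ after its release exactly when $w_i(t)=0$ in the system from which the later jobs of $\tau_i$ are removed.

\subsection{Asynchronous arbitrary deadline systems}

\begin{Corollary}\label{cor:arb}
An asynchronous arbitrary deadline system is feasible under given task-level fixed priorities upon $m$ unrelated processors if and only if no deadline in $[0,E+P]$ is missed and $w(E)=w(E+P)$.
\end{Corollary}

\begin{proof}
The conditions are necessary by Theorems~\ref{th:pos} and~\ref{th:gen}. Conversely, assume that they hold. Then $w$ has period $P$ from $E$ on. Since jobs are served in release order, a job of $\tau_i$ with absolute deadline $t$ is on time if and only if
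\begin{equation}\label{eq:dl}
w_i(t)\le C_i\bigl(\lceil D_i/T_i\rceil-1\bigr).
\end{equation}
Let $t>E+P$ be a deadline of $\tau_i$, and choose $t'\equiv t\pmod P$ with $E<t'\le E+P$. If $t'-D_i\ge O_i$, then $t'$ is also a deadline of $\tau_i$, and~\eqref{eq:dl} holds at $t'$ by assumption. Otherwise $\tau_i$ releases at most $\lceil D_i/T_i\rceil-1$ jobs before $t'$, and~\eqref{eq:dl} again holds at $t'$. As $w_i(t)=w_i(t')$, the deadline $t$ is met.
\end{proof}

\subsection{Asynchronous constrained deadline systems}

With constrained deadlines the comparison of backlogs can be omitted.

\begin{Corollary}\label{cor:con}
An asynchronous constrained deadline system is feasible under given task-level fixed priorities upon $m$ unrelated processors if and only if all the jobs released in $[0,E+P)$ meet their deadlines in its schedule.
\end{Corollary}

\begin{proof}
Necessity is clear. For sufficiency, we show by induction on $i$ that $\{\tau_1,\dots,\tau_i\}$ is feasible. The bounds of Theorems~\ref{th:pos} and~\ref{th:gen} are nondecreasing in $n$, $\Om$ and $P$. Applied to $\{\tau_1,\dots,\tau_{i-1}\}$, they show that $r_i$ has period $P$ from $E$ on. (The function $r_1$ is constant.)

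Let $R<E+T_i$ be the first release of $\tau_i$ not before $E$. The jobs of $\tau_i$ released before $R+P$ are released before $E+P$, so they meet their deadlines. As $D_i\le T_i$, we get $w_i(R)=w_i(R+P)=0$. The execution of $\tau_i$ in $[R,R+P)$ therefore repeats forever, and $\tau_i$ misses no deadline.
\end{proof}

A test that only looks for deadline misses cannot, in the worst case, stop much earlier.

\begin{Corollary}
\begin{enumerate}
\item[(i)] For every $m\ge1$ and arbitrarily large $P$, there is an infeasible implicit deadline system of $2m+1$ tasks upon $m$ identical processors in which all the jobs released before $E+P-(2m+1)$ meet their deadlines.
\item[(ii)] For every fixed $m\ge2$ and $n\to\infty$, there are infeasible implicit deadline systems of at most $n$ tasks upon $m$ unrelated processors that miss no deadline before $\Om+(1-o(1))K(n,m)P$.
\end{enumerate}
\end{Corollary}

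\begin{proof}
For (i), take the system of Theorem~\ref{th:poslow}. A processor is idle in slot $mP$, hence by~\eqref{eq:shift} in each of the slots $0,P,\dots,mP$. Add a task of lowest priority with offset $0$, requirement $1$ and period $P$. Then $U>m$, so the system is infeasible. Yet all the jobs released before $(m+1)P=E+P-(2m+1)$ meet their deadlines.

For (ii), take the layout in the proof of Theorem~\ref{th:genlow} and apply the last statement of Lemma~\ref{lem:real}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined how many hyperperiods after the largest offset a feasible task-level fixed-priority schedule may need before it repeats. With positive rates and $n\ge2m$, the supremum is exactly $m$. With general rates and fixed $m\ge2$, it is asymptotic to $(\log_2n)^{m-1}/((m-1)!\log_23)$. The bounds of~\cite{CG08} are linear in $n$ in the worst case in both settings. Each of our upper bounds gives an exact feasibility test.

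For general rates we have not determined the worst case when $m$ grows with $n$; there Theorem~\ref{th:gen} may give no more than $n$ hyperperiods. Our results also do not extend as they stand to job-level fixed priorities: an example in~\cite{GY}, with four tasks upon two identical processors, needs more than $42$ hyperperiods under EDF.

\end{document}
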